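# The $H$-free extension complexity of the TSP is superexponential when $H$ is the subtour system

Claude

*Autonomous unpublished manuscript*

## Abstract

The $H$-free extension complexity of a polytope, introduced by Avis and Tiwary, is the extension complexity of the polyhedron left when the facets in a set $H$ are deleted. They proved a lower bound of $2^{\Omega(n)}$ for the travelling salesman polytope on $n$ cities when $H$ consists of the subtour elimination and nonnegativity constraints. We raise this bound to $2^{\Omega(n^2)}$, which is optimal up to a factor $O(\log n)$ in the exponent. Deleting these constraints therefore increases the extension complexity, to a value far above the number of tours. The bound also holds for semidefinite extensions. It applies to every $H$ that contains the nonnegativity constraints and has at most $2^{cn^2}$ members, where $c>0$ is an absolute constant.

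**Keywords:** polytopes, extended formulations, travelling salesman problem, lifting, lower bounds

## 1. Introduction

A linear program with exponentially many constraints can be easy to solve even if it has no small extended formulation. The matching polytope is the standard example [14]. To account for this, Avis and Tiwary [2] proposed handing a set $H$ of valid inequalities for a polytope $Q$ to a separation oracle. One then measures only the extension complexity of the polyhedron $Q_H$ defined by the remaining facets.

Their first lower bound concerns the travelling salesman (TSP) polytope, with $H$ the subtour elimination and nonnegativity constraints. Using a theorem of Rothvoß [14], they showed that $\mathrm{xc}(Q_H)\ge 2^{\Omega(n)}$. Later they obtained the same bound for the 2-matching inequalities and for the simple comb inequalities [3]. We know of no larger published bound for any $H$.

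These arguments cannot give more. They are limited by the extension complexity of the TSP polytope itself, which is $O(n^22^n)$ by dynamic programming [10]. But $Q_H$ has points outside $Q$, and its complexity can be much higher. For the set $H$ of [2] we prove that
$$2^{\Omega(n^2)}\le \mathrm{xc}(Q_H)\le 2^{O(n^2\log n)}.$$
The lower bound holds for semidefinite extensions too. It requires only that $H$ contain the nonnegativity constraints and have at most $2^{cn^2}$ members. In particular, all comb and clique tree inequalities may be added to $H$.

The proof finds a face of the TSP polytope for which we can list all the facets containing it. These facets correspond to the vertices and extreme rays of an unbounded polyhedron of dimension $\Theta(n^2)$. The rays are nonnegativity constraints. Deleting them leaves the convex hull of the vertices, which is a correlation polytope of a sparse graph on $\Theta(n^2)$ nodes.

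Two related phenomena are known. The vertex set of an unbounded polyhedron can be computationally harder than the polyhedron [11]. Removing vertices from a suitably constructed 0/1 polytope can raise its extension complexity from polynomial to exponential [1, Theorem 18]. The difficulty here is that the polytope is prescribed and its facets are mostly unknown.

For the sparse correlation polytope we use a recent rank bound of Pelleriti and Pokutta [13]. They gave the first explicit 0/1 polytopes with extension complexity exponential in the dimension, improving on [5, 8].

## 2. Background

The *extension complexity* $\mathrm{xc}(P)$ of a polyhedron $P$ is the least number of inequalities in a linear system whose solution set maps affinely onto $P$. If affine sections of the cone of positive semidefinite $r\times r$ matrices are used instead, the least $r$ is denoted by $\mathrm{xc}_{\rm psd}(P)$. Clearly $\mathrm{xc}_{\rm psd}(P)\le\mathrm{xc}(P)$.

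Let $Q$ be a polytope. We identify an inequality $g(x)\ge0$ with the affine function $g$ on the affine hull of $Q$, and call $g$ *valid* if it is nonnegative on $Q$. The valid functions form a pointed cone whose extreme rays are the *facets*. Positive multiples of a facet are regarded as the same facet.

A facet is implied by a finite set $H$ of valid functions only if it belongs to $H$. Thus
$$Q_H=\{x\in\operatorname{aff}Q:\ g(x)\ge0\text{ for all facets }g\notin H\}.$$
Working inside $\operatorname{aff}Q$ is harmless for lower bounds, since adding equations cannot increase extension complexity.

The *psd rank* $\mathrm{rk}_{\rm psd}(M)$ of a nonnegative matrix $M$ is the least $r$ such that $M_{ij}=\operatorname{tr}(A_iB_j)$ for positive semidefinite $r\times r$ matrices $A_i,B_j$. The following facts are standard [4, 9, 15].

**Lemma 1.**

(a) If $p_i\in P$ and the affine functions $g_j$ are nonnegative on $P$, then the matrix $(g_j(p_i))$ has psd rank at most $\mathrm{xc}_{\rm psd}(P)+1$.

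(b) If the columns of a matrix are split into blocks, its psd rank is at most the sum of the psd ranks of the blocks. In particular, deleting a column lowers it by at most one.

A subset of $\{0,1\}^N$ is *$t$-wise uniform* if a uniformly random member is uniform on every set of at most $t$ coordinates. We write $\operatorname{dist}$ for Hamming distance.

**Theorem 1** (Pelleriti and Pokutta [13, Example 1.2 and Corollary 3.6]). There are absolute constants $c_1,c_2>0$ with the following property. Let $S,S'\subseteq\{0,1\}^N$ be $2d$-wise uniform, where $d\ge1$. Let $0<\eta\le1$, and suppose that $\operatorname{dist}(u,v)\ge\eta N$ for all $u\in S$ and $v\in S'$. Then the matrix $M_{uv}=\operatorname{dist}(u,v)-\eta N$ satisfies
$$c_2\,\mathrm{rk}_{\rm psd}(M)^2\ge\eta\exp(c_1d\eta^{3/2}).$$

A *subcube of codimension $k$* is obtained from a cube $\{0,1\}^N$ by fixing $k$ coordinates. We put $[m]=\{0,\dots,m-1\}$.

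## 3. $H$-free extensions near a face

This section contains three lemmas that do not involve the TSP. The first produces points of $Q_H$ from a complete list of the facets through one point of $Q$.

**Lemma 2.** Let $\bar x\in Q$, and let $g_z$, $z\in\Sigma$, be distinct facets vanishing at $\bar x$. Suppose that every other facet vanishing at $\bar x$ belongs to $H$. Let $M$ be a nonnegative matrix whose columns are indexed by $\Sigma$ and satisfy every linear dependence satisfied by the $g_z$. Then
$$\mathrm{xc}_{\rm psd}(Q_H)\ge\mathrm{rk}_{\rm psd}(M)-|H|-1.$$

*Proof.* Fix a row $i$. The map $g_z\mapsto M_{iz}$ defines a linear functional on the span of the $g_z$. This span does not contain the constant function $1$, because its members vanish at $\bar x$. So the functional extends to all affine functions, with value $0$ on constants.

Such a functional is the derivative in some direction $d_i$ parallel to $\operatorname{aff}Q$. Hence $g_z(\bar x+\epsilon d_i)=\epsilon M_{iz}\ge0$. For small $\epsilon>0$, the facets that are positive at $\bar x$ stay positive. All remaining facets are in $H$, so $\bar x+\epsilon d_i\in Q_H$.

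All but at most $|H|$ of the $g_z$ are nonnegative on $Q_H$. Now apply Lemma 1. ∎

The second lemma is a form of simultaneous lifting [16] in which one lifting serves many inequalities.

**Lemma 3.** Let $h_z$, $z\in\Sigma$, be a finite nonempty family of valid functions for $Q$. Let $U$ be a $k$-dimensional space of affine functions on $\operatorname{aff}Q$. There are $z^*\in\Sigma$, $u\in U$ and vertices $T_1,\dots,T_k$ of $Q$ such that:

(a) $h_{z^*}+u$ vanishes at every $T_i$;

(b) no nonzero member of $U$ vanishes at every $T_i$;

(c) $h_z+u$ is valid whenever $h_z(T_i)=h_{z^*}(T_i)$ for all $i$.

*Proof.* Assume $k\ge1$. The evaluations at vertices of $Q$ span the dual space of $U$. Choose a functional $\omega$ in the cone they generate, outside the span of any $k-1$ of them. For each $z$, consider the linear program
$$\min\{\omega(u):\ u\in U,\ h_z+u\text{ is valid}\}.$$
It is feasible, since $u=0$ is allowed, and it is bounded by the choice of $\omega$. Choose $z^*$ with the *largest* optimal value, and let $u$ be optimal for $z^*$.

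By duality and Carathéodory's theorem, $\omega$ is a combination, with coefficients $\alpha_i>0$, of linearly independent evaluations at vertices $T_i$ where $h_{z^*}+u$ vanishes. By the choice of $\omega$ there are exactly $k$ of them. This gives (a) and (b).

Let $z$ be as in (c), and let $u'$ be optimal for $z$. Then
$$0\le\sum_i\alpha_i(h_z+u')(T_i)=\sum_i\alpha_i(u'-u)(T_i)=\omega(u')-\omega(u)\le0.$$
Each summand is nonnegative, so $u'-u$ vanishes at every $T_i$. By (b), $u'=u$. ∎

The third lemma supplies the matrix $M$. Let $X$ be a graph on $[m]$, and let $z$ range over the $m\times m$ matrices with 0/1 entries. Call a function of $z$ *$X$-quadratic* if it is a linear combination of
$$1,\qquad z_{ij},\qquad z_{ij}z_{ij'}\ \ (jj'\in E(X)),\qquad z_{ij}z_{i'j}\ \ (ii'\in E(X)).$$

**Lemma 4.** There is $c_0>0$ such that, for all large $m$, some graph $X$ on $[m]$ with between $1$ and $m$ edges has the following property. For every subcube $\Sigma\subseteq\{0,1\}^{m\times m}$ of codimension $k$, there is a nonnegative matrix of psd rank at least $2^{c_0m^2-k}$ whose rows are $X$-quadratic functions on $\Sigma$.

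*Proof.* Let $\ell$ be the largest multiple of $6$ with $11\ell\le m$. By Gallager [7], there is a binary linear code $\mathcal C$ of length $\ell$ and distance $\Omega(\ell)$ with a parity check matrix that has $\ell/2$ rows and three ones per column. A word $w$ lies in $\mathcal C^\perp$ exactly when there are 0/1 vectors $s,t$ satisfying the integer equations
$$s_{a(j)}+s_{b(j)}+s_{c(j)}=w_j+2t_j,\qquad j\in[\ell].\tag{1}$$
Here $a(j),b(j),c(j)$ are the positions of the ones in column $j$.

Let $L$ consist of the sums $R+R'$ modulo 2 of $\ell\times\ell$ matrices, where the rows of $R$ and the columns of $R'$ lie in $\mathcal C^\perp$. Its dual is the product code $\mathcal C\otimes\mathcal C$, which has distance $\Omega(\ell^2)$ and dimension at least $\ell^2/4$. Hence every coset of $L$ is $\Omega(\ell^2)$-wise uniform, and $|L|\le2^{3\ell^2/4}$.

A Hamming ball of radius $\ell^2/50$ has fewer than $2^{\ell^2/4}$ points. So some coset $L'$ has distance at least $\ell^2/50$ from $L$. By Theorem 1, the matrix
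$$\big(\operatorname{dist}(u,v)-\ell^2/50\big)_{u\in L',\,v\in L}\tag{2}$$
has psd rank $2^{\Omega(m^2)}$.

Give $X$ one vertex for each symbol $s_a,t_j,w_j$, a further vertex $w'_j$ for each $j$, and isolated vertices to make $m$ in all. Join any two symbols that occur in the same equation (1), and join $w_j$ to $w'_j$. There are at most $11\ell$ edges.

Impose (1) on each row $w_i$ of $z$ and on each column $w'_j$ of $z$. These $2\ell$ systems involve disjoint sets of entries. Let $\rho(z)$ be the sum of the squared errors of all these equations, and put
$$v(z)_{ij}=(z_{w_i,w_j}-z_{w_i,w'_j})^2.$$
These functions are $X$-quadratic, and $\{v(z):\rho(z)=0\}=L$. Therefore, for $u\in L'$, the function
$$\varphi_u(z)=\operatorname{dist}(u,v(z))-\ell^2/50+\ell^2\rho(z)$$
is $X$-quadratic and nonnegative on the whole cube. The matrix $(\varphi_u(z))$ contains (2), which proves the case $k=0$.

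In general, split the cube into the $2^k$ subcubes parallel to $\Sigma$. By Lemma 1(b), one of them gives psd rank at least $2^{c_0m^2-k}$. Complementing some variables carries this subcube to $\Sigma$ and preserves the class of $X$-quadratic functions. ∎

## 4. The travelling salesman problem

From now on $Q$ is the convex hull of the incidence vectors of the tours of $K_n$. We identify a tour with its incidence vector.

**Theorem 2.** There is $c>0$ such that the following holds for all large $n$. Let $H$ be a set of at most $2^{cn^2}$ valid inequalities for $Q$ that contains $x_e\ge0$ for every edge $e$. Then
$$2^{cn^2}\le\mathrm{xc}_{\rm psd}(Q_H)\le\mathrm{xc}(Q_H)\le2^{O(n^2\log n)}.$$

There are only $2^{O(n\log n)}$ subtour, comb and clique tree inequalities, since each city lies in at most one handle and at most one tooth. So $H$ may contain any of them.

We first construct a valid function $h_z$ for each $z\in\{0,1\}^{m\times m}$, where $n=32m+O(1)$. We then lift most of the coordinates of this family to facets. Throughout, $X$ is the graph of Lemma 4, and $\varepsilon_k$, $k\in[m]$, is a list of all its edges, with repetitions if necessary.

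### 4.1. Paths, chords and arcs

Take four disjoint paths $A,B,C,D$. Number the vertices of each consecutively from $-2$ to $8m+1$. The vertices $-2$ and $8m+1$ are its *ends*, and the others are *inner*. The vertices numbered $0,\dots,8m-1$ on the four paths form the *core*. A *chord* is an edge between two core vertices that is not a path edge.

The *colour* of an inner vertex consists of its path and its number modulo 8. Two colours are *consecutive* if they have the same path and their residues differ by $\pm1$. Add one *hub* for each of the 32 colours. A *spoke* joins a hub to an inner vertex of its colour. Let $W$ be the set of path vertices and hubs. A *jump* is an edge each of whose endpoints is an end or a hub.

For a path $P$ and $i\in[m]$, the *domino* $P_i$ is the edge $\{8i,8i+1\}$ of $P$. For
$$PP'\in\{AB,\ BA,\ BC,\ CB,\ AD,\ DA,\ CA,\ DB\},$$
the chord from vertex $8i+1$ of $P$ to vertex $8j$ of $P'$ is called the *arc* $P_i\to P'_j$.

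The arcs form a digraph on the dominoes. Its directed 2-cycles have the types $AB$, $BC$ and $AD$. Its directed triangles have the types $ABC$ and $BAD$.

Each chord $e$ gets a *value* $y_e(z)\in\{0,1\}$. Chords that are not arcs have value 1. There are three kinds of arcs.

* **Input arcs.** $A_i\to B_j$ has value $z_{ij}$, and $B_j\to A_i$ has value $1-z_{ij}$.
* **Constant arcs.** $B_j\to C_k$ and $A_j\to D_k$ have value 0 if $j\in\varepsilon_k$, and value 1 otherwise. The opposite arcs have the complementary values.
* **Output arcs.** $C_k\to A_i$ has value $\max_{j\in\varepsilon_k}(1-z_{ij})$, and $D_k\to B_j$ has value $\max_{i\in\varepsilon_k}z_{ij}$.

A directed triangle has one arc of each kind. Call it *live* if its constant arc has value 0. Each output arc $f$ lies in exactly two live triangles. If their input arcs are $e$ and $e'$, then
$$y_f(z)=\max\{1-y_e(z),\,1-y_{e'}(z)\}.\tag{3}$$
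It follows that every directed cycle of length two or three contains an arc of value 1.

### 4.2. Modes and test cycles

A *mode* $\mu$ consists of a set $J_\mu$ of jumps and a *bonus* $\beta_\mu$. A *$\mu$-cycle* is a Hamiltonian cycle on $W$ made of all the jumps in $J_\mu$ together with some path edges, spokes and chords. We define a constant number of modes, along with certain *test cycles* in them.

The *type* of an edge between inner vertices records whether it is a path edge, and the colours of its endpoints. When both endpoints lie on one path, it also records their order.

Let $e=uv$ be a chord, or a path edge between inner vertices. Modify the four paths as follows.

1. If $e$ is a path edge, delete it.
2. If $e$ joins different paths, add it and delete $uu'$ and $vv'$. Here $u'=u+1$ if the residue of $u$ is in $\{0,1,2,3\}$, and $u'=u-1$ otherwise. The vertex $v'$ is defined in the same way. Note that the neighbour of $u'$ other than $u$ has residue in $\{2,3,4,5\}$.
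3. If $e$ is a chord within one path and $u<v$, add it and delete the edges shown below.

| $v-u \bmod 8$ | deleted edges | new endpoints |
|---|---|---|
| $2,\dots,6$ | $\{u,u+1\},\ \{v,v+1\}$ | $u+1,\ v+1$ |
| $7,\ 0$ | $\{u,u+1\},\ \{v-1,v\}$ | $u+1,\ v-1$ |
| $1$ | $\{u-1,u\},\ \{v,v+1\},\ \{u+4,u+5\}$ | $u-1,\ v+1,\ u+4,\ u+5$ |

In every case the result is a set of disjoint paths, and its new endpoints have distinct colours. If $e$ is a chord, one of these colours is consecutive to none of the others.

Join each new endpoint to its hub. Then add jumps to link the paths and the unused hubs into a Hamiltonian cycle $T_e$ on $W$. The type of $e$ determines which ends and hubs are connected before the jumps are added. So we can use the same jumps for all edges of one type. This defines one mode per type. Its bonus is 0 for path edges, 1 for arcs and 2 for other chords.

Next consider one of the five types of directed cycles, of length $r\in\{2,3\}$. Choose jumps that, together with the four paths, form $r$ disjoint cycles covering $W$, with the $r$ paths of this type on different cycles. These jumps define a mode with bonus $r+1$. For a directed cycle $\gamma$ of this type, delete its $r$ dominoes and add its $r$ arcs. The result is a Hamiltonian cycle $T_\gamma$ in this mode.

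**Lemma 5.** For every $z$, every mode $\mu$ and every $\mu$-cycle $T$,
$$\sum_{\text{chords }f\in T}(1+y_f(z))\ge\beta_\mu.$$

*Proof.* Each end meets exactly one jump, so $T$ contains the path edge at that end. At every inner vertex we have the following *balance condition*: the number of missing path edges equals the number of spokes and chords of $T$ there.

Modes with bonus 0 need no argument. Let $\mu$ be the mode of a chord $e=uv$. The jumps force $T$ to use one spoke of each colour used by $T_e$, and no other spoke. If $T$ had no chord, balance would pair these spokes along missing path edges. Each of their colours would then be consecutive to another, which is false. So $T$ has a chord, and this settles the case of bonus 1.

If the bonus is 2, the claim can fail only if $T$ has exactly one chord $f$, and $f$ is an arc. Summing the balance condition along a path shows that both paths met by $f$ carry an odd number of spokes. So $e$ joins the same two paths, and each of them carries one spoke.

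On each of these paths exactly one edge is missing, and it joins the endpoint of $f$ to the endpoint of the spoke. The spoke on the path of $u$ has the colour of $u'$. Endpoints of arcs have residue 0 or 1, so the note in rule 2 shows that this endpoint of $f$ has the colour of $u$. The same holds for $v$. Thus $e$ has the type of $f$ and is an arc, contrary to the bonus being 2.

Finally, let $\mu$ be the mode of a directed cycle of length $r$. No spoke is used. The cycle $T$ crosses the boundary of each of the $r$ cycles defining the mode at least twice, and only chords can cross. So $T$ has at least $r$ chords.

If the claim fails, there are exactly $r$ chords and all are arcs of value 0. Each of the $r$ cycles then contains exactly two chord endpoints. By balance, these are joined by the only missing edge of that cycle, which must be a domino. One arc enters this domino and one leaves it. Since $r\le3$, the arcs form a single directed cycle. But every such cycle has an arc of value 1, a contradiction. ∎

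### 4.3. Valid inequalities

We now add a constant number of vertices that make a tour choose exactly one mode. The basic device is a variant of the diamond of Papadimitriou and Steiglitz [12].

For each mode $\mu$ and each jump $aa'\in J_\mu$, add a new 4-cycle $r\,r'\,t'\,t$, called a *square*, and the edges $ta$ and $t'a'$. Declare $rt$ and $r't'$ to be *forced*.

For each mode add two vertices $b_\mu,b'_\mu$. Number its squares $1,\dots,p$, and add the *chain edges*
$$b_\mu r_1,\quad r'_1r_2,\quad\dots,\quad r'_pb'_\mu.$$
Add one vertex $o$ joined to every $b_\mu$ and every $b'_\mu$.

Number the modes $1,\dots,\nu$. Replace the last edge $dd'$ of $D$ by the forced edges
$$db_1,\quad b'_1b_2,\quad\dots,\quad b'_\nu d'.$$
Given a large $n$, choose $m$ as large as possible. Subdivide $db_1$ by at most 31 vertices, keeping its pieces forced, so that there are exactly $n$ vertices. Only $O(1)$ vertices lie outside the core.

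The *allowed* edges are the path edges other than $dd'$, the spokes, the chords and the edges just added. Put
$$\pi(x)=\sum_{e\text{ not allowed}}x_e+\sum_{e\text{ forced}}(1-x_e)+\sum_{\text{squares }S}\Big(3-\sum_{e\in S}x_e\Big).$$
On tours, $\pi$ is a nonnegative integer. It involves no edge inside the core.

Consider a tour with $\pi=0$. It traverses each square either as $r\,t\,t'\,r'$, using both chain edges at that square, or as $a\,t\,r\,r'\,t'\,a'$, using neither. Call the square *active* in the second case. The chain edges force all squares of a mode into the same state. They are active exactly when the tour uses $ob_\mu$ and $ob'_\mu$; otherwise it uses neither edge.

So exactly one mode $\mu$ is active. Its squares act as the jumps of $J_\mu$, and all other new vertices lie on a path from $d$ to $d'$. The tours with $\pi=0$ and active mode $\mu$ therefore correspond bijectively to the $\mu$-cycles. From now on $T_e$ and $T_\gamma$ denote the corresponding tours of $K_n$.

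Define
$$h_z(x)=\sum_{\text{chords }e}(1+y_e(z))\,x_e-\sum_\mu\beta_\mu x_{ob_\mu}+8\pi(x).$$
This function is valid. On tours with $\pi=0$, this is Lemma 5. On other tours, it holds because $o$ has degree two and every bonus is at most 4.

On the test tours we have
$$h_z(T_e)=\begin{cases}y_e(z)&\text{if $e$ is an arc,}\\0&\text{otherwise,}\end{cases}\qquad\quad h_z(T_\gamma)=\sum_{e\in\gamma}y_e(z)-1.$$

### 4.4. Lifting to facets

We use two sets of test tours.

* $\mathcal T_0$ contains $T_e$ whenever $e$ is not an arc or is a constant arc of value 0. It also contains $T_\gamma$ for every directed 2-cycle $\gamma$.
* $\mathcal T_1$ contains $T_e$ for every input arc $e$, and $T_\gamma$ for every live triangle $\gamma$.

Call the input and output arcs *variable*, and let $y(z)$ be the vector of their values. Then $h_z=h^0+\sum_{e\text{ variable}}y_e(z)x_e$, where $h^0$ does not depend on $z$.

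Let $Y$ be the space of pairs $(\lambda,y)$, with $y$ a real vector indexed by the variable arcs, such that $y_e+y_{\bar e}=\lambda$ for all opposite input arcs $e,\bar e$. For $(\lambda,y)\in Y$ put
$$\Phi(\lambda,y)=\lambda h^0+\sum_{e\text{ variable}}y_ex_e.$$
Thus $h_z=\Phi(1,y(z))$. Every $\Phi(\lambda,y)$ vanishes on $\mathcal T_0$. Its values on $\mathcal T_1$ are
$$y_e\quad\text{at }T_e,\qquad\qquad y_e+y_f-\lambda\quad\text{at }T_\gamma,\tag{4}$$
where in the second expression $e$ and $f$ are the input and output arcs of $\gamma$. These values determine $(\lambda,y)$.

Let $U$ be the space of affine functions vanishing on $\mathcal T_0\cup\mathcal T_1$. Let $U_1$ be the subspace of those that can be written with coefficient zero on every edge inside the core. Only $O(n)$ edges are not inside the core, so $\dim U_1=O(n)$.

**Lemma 6.** Every affine function vanishing on $\mathcal T_0$ lies in $\Phi(Y)+U$. Moreover, $\dim(U/U_1)=O(1)$.

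*Proof.* Let $g=a_0+\sum a_ex_e$ vanish on $\mathcal T_0$. Each inner vertex lies on exactly one spoke. By adding multiples of the degree equations at inner vertices, we may assume that $a_e=0$ on all spokes.

For a path edge $e$ between inner vertices, $g(T_e)$ equals $-a_e$ plus a number depending only on the type of $e$. So $a_e$ depends only on the type. All path edges deleted in Section 4.2 are of this kind. Hence, for chords $e$ and directed cycles $\gamma$ of length two or three,
$$g(T_e)=a_e+\kappa_{{\rm type}(e)},\qquad g(T_\gamma)=\sum_{e\in\gamma}a_e+\kappa_{{\rm type}(\gamma)}$$
for suitable numbers $\kappa$.

Thus $a_e$ depends only on the type among chords that are not arcs, and also among constant arcs of value 0. The 2-cycles give the same conclusion among constant arcs of value 1.

For an input arc $e$, put $y_e=g(T_e)$. The 2-cycles of type $AB$ show that $y_e+y_{\bar e}$ has a common value $\lambda$. For a live triangle $\gamma$ with input arc $e$ and output arc $f$, we get
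$$g(T_\gamma)=y_e+a_f+\kappa',$$
where $\kappa'$ depends only on the type of $f$. Put $y_f=a_f+\kappa'+\lambda$. By (4), $g-\Phi(\lambda,y)\in U$.

If $g\in U$, the same formulas show that the coefficients of the variable arcs also depend only on their types. So the coefficients of $g$ inside the core lie in a fixed space of dimension $O(1)$. This proves the second claim. ∎

Let $K\subseteq Y$ be the cone on which all the expressions (4) are nonnegative.

**Lemma 7.** The cone $K$ is generated by the vectors $(1,y(z))$ and the unit vectors of the output arcs. Each $(1,y(z))$ spans an extreme ray.

*Proof.* All these vectors lie in $K$. Let $(\lambda,y)\in K$, so that $\lambda\ge0$. If $\lambda=0$, the input coordinates vanish and the output coordinates are nonnegative, as required.

Otherwise scale to $\lambda=1$. Choose $\theta$ uniformly in $(0,1)$, and set $z_{ij}=1$ exactly when $y_{A_i\to B_j}>\theta$. The expectation of $y(z)$ agrees with $y$ on input arcs. Since a common threshold is used, (3) shows that its value on an output arc $f$ is $\max\{1-y_e,1-y_{e'}\}\le y_f$. This proves the first claim.

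In any expression of $(1,y(z))$ as a nonnegative combination of the generators, its 0/1 input coordinates exclude every $z'\ne z$. The output coordinates then exclude the unit vectors. ∎

We can now describe all the facets through a suitable point.

**Lemma 8.** There are a subcube $\Sigma\subseteq\{0,1\}^{m\times m}$ of codimension $O(n)$, a point $\bar x\in Q$ and an injective linear map $\Psi$ from $Y$ to the affine functions with the following properties. The functions $g_z=\Psi(1,y(z))$, $z\in\Sigma$, are distinct facets vanishing at $\bar x$. Every other facet vanishing at $\bar x$ is a nonnegativity constraint.

*Proof. First lifting.* Apply Lemma 3 to all the $h_z$ and the space $U_1$. We obtain $z^1$, $u_1\in U_1$ and $O(n)$ tours at which the valid function $h_{z^1}+u_1$ vanishes.

We claim that each such tour $T$ has $O(1)$ chords. Inside the core, the coefficients of $h_{z^1}+u_1$ may be taken to be 0 on path edges and 1 or 2 on chords. Let $s=O(1)$ be the number of vertices outside the core. Removing them splits $T$ into at most $s$ pieces.

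If $T$ has a chord, some piece has at least two vertices. Keep the endpoints of all pieces. Replace each piece with at least two vertices, except one, by the single edge between its endpoints. Route the exceptional piece through all remaining core vertices, in their order along $A,B,C,D$.

The new tour differs from $T$ only inside the core and has at most $3s+5$ chords. Since $T$ minimizes $h_{z^1}+u_1$, it has at most $2(3s+5)$ chords. This proves the claim.

The value of a variable arc depends on at most two entries of $z$. For every variable arc in these tours, fix those entries as in $z^1$. This gives a subcube $\Sigma_1$ of codimension $O(n)$. By Lemma 3, $h_z+u_1$ is valid and vanishes at these tours for every $z\in\Sigma_1$.

*Second lifting.* Let $U_2$ consist of the members of $U$ vanishing at the tours just chosen. Lemma 3(b) gives $U_2\cap U_1=\{0\}$, so $\dim U_2=O(1)$ by Lemma 6.

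Apply Lemma 3 to the functions $h_z+u_1$, $z\in\Sigma_1$, and the space $U_2$. We obtain $z^2\in\Sigma_1$, $u_2\in U_2$ and $O(1)$ further tours. These tours have $O(n)$ edges in total. Fix, as in $z^2$, the entries on which their variable arcs depend. This gives a subcube $\Sigma\subseteq\Sigma_1$ of codimension $O(n)$.

Let $\mathcal T_2$ be the set of tours chosen in the two liftings. Only the zero function in $U$ vanishes on $\mathcal T_2$. Put
$$\Psi(\lambda,y)=\Phi(\lambda,y)+\lambda(u_1+u_2).$$
The values of $\Psi(\lambda,y)$ on $\mathcal T_1$ are still given by (4), so $\Psi$ is injective. For $z\in\Sigma$, the function $g_z=h_z+u_1+u_2$ is valid and vanishes on $\mathcal T_0\cup\mathcal T_2$.

*The facets through $\bar x$.* Let $\mathcal T$ be the set of all tours at which every $g_z$, $z\in\Sigma$, vanishes. Let $\bar x$ be their average.

Suppose that $g$ is valid and $g(\bar x)=0$. Then $g$ vanishes on $\mathcal T\supseteq\mathcal T_0\cup\mathcal T_2$. By Lemma 6,
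$$g=\Psi(\lambda,y)+u\qquad\text{for some }(\lambda,y)\in Y,\ u\in U.$$
Since $g$ is nonnegative on $\mathcal T_1$, we have $(\lambda,y)\in K$. Write $(\lambda,y)$ as a positive combination of generators from Lemma 7. The image of each generator used must vanish on $\mathcal T\cap\mathcal T_1$. This has two consequences.

* If $z_{ij}$ is fixed in $\Sigma$, one of its two input arcs $e$ has value 0 throughout $\Sigma$, and $T_e\in\mathcal T$. Hence only vectors $(1,y(z))$ with $z\in\Sigma$ are used.
* If an output arc $f$ occurs in a tour of $\mathcal T_2$, both entries on which it depends are fixed. By (3), one of its live triangles $\gamma$ has $T_\gamma\in\mathcal T$. Hence the unit vector of $f$ is not used.

It follows that $\Psi(\lambda,y)$ vanishes on $\mathcal T_2$. So does $u$, and therefore $u=0$. Thus $g$ lies in $\Psi(K)$, and it is a nonnegative combination of the $g_z$, $z\in\Sigma$, and coordinate functions $x_f$. If $g$ is a facet, it must be one of these.

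Conversely, let $z\in\Sigma$, and suppose that $g_z$ is the sum of two valid functions. Both vanish at $\bar x$, so both lie in $\Psi(K)$. By Lemma 7 and injectivity, both are multiples of $g_z$. So $g_z$ is a facet. Injectivity also shows that these facets are distinct. ∎

### 4.5. Proof of Theorem 2

Take $\Sigma$, $\bar x$ and the $g_z$ from Lemma 8, and let $M$ be the matrix that Lemma 4 gives for $\Sigma$.

The values of the variable arcs include $z_{ij}$, as well as
$$1-z_{ij}z_{ij'}\quad(jj'\in E(X))\qquad\text{and}\qquad z_{ij}+z_{i'j}-z_{ij}z_{i'j}\quad(ii'\in E(X)).$$
So every $X$-quadratic function is a linear function of $(1,y(z))$. Since $\Psi$ is injective, the columns of $M$ satisfy every linear dependence among the $g_z$. The set $H$ contains the nonnegativity constraints, so Lemma 2 gives
$$\mathrm{xc}_{\rm psd}(Q_H)\ge2^{c_0m^2-O(n)}-|H|-1.$$
As $m=n/32-O(1)$, the lower bound follows for any fixed positive $c<c_0/1024$.

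For the upper bound, $\mathrm{xc}(Q_H)$ is at most the number of facets of $Q$. A 0/1 polytope of dimension $d$ has $O(d!)$ facets [6], and here $d<n^2/2$. ∎

## 5. Concluding remarks

For the TSP, $H$-free extension complexity is far from monotone in $H$. It is $2^{\Theta(n)}$ when $H$ is empty. It rises to $2^{\Omega(n^2)}$ when the $\binom n2$ nonnegativity constraints are deleted, and it is zero when all facets are deleted. With the subtour system of [2], any explicit formulation of $Q_H$ is much longer than the list of all tours.

Our lower bound concerns the polyhedron $Q_H$ as defined in [2]. One could instead minimize $\mathrm{xc}(R)$ over all polyhedra $R$ that give $Q$ when intersected with the inequalities of $H$. That quantity is monotone and never exceeds $\mathrm{xc}(Q)$. For the subtour system it is $2^{\Theta(n)}$, by the argument of [2]. Theorem 2 thus separates the two definitions.

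Two questions remain open. The first is whether the exponent for the subtour system is of order $n^2$, of order $n^2\log n$, or in between. The second is whether the complexity is still superexponential when the subtour elimination constraints are deleted but the nonnegativity constraints are kept.
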